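# CANCELLATION BEYOND THE PHASE CONDITION: AN EXACT HARM BARRIER FOR SUPERVISED LEAKY FXLMS ON STATIONARY PLANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filtered-x LMS is unstable when its secondary-path model is wrong by more than 90°. Evidence-Gated Adaptation (EGA) lets an adapter choose the step size and the leakage while a supervisor undoes harmful updates. We determine what any such pair can achieve, starting with the feature off, on a stationary linear plant whose ring-out is neglected. Let $d$ be the disturbance and $G$ the loop matrix. If there are no perturbations and $G$ has no eigenvalue in $(-\infty,0]$, arbitrarily deep cancellation is possible, and the infimum of the peak residual on the way is exactly $\sup_{a>0}\|a(a+G)^{-1}d\|$. For one tone with phase error $\varphi\in(90^\circ,180^\circ)$, any attenuation at all must be preceded by energy amplification $1/\sin^2\varphi$. For normal $G$, a single open-loop schedule comes within any fixed tolerance of the barrier on all plants with phase errors at most $\varphi$ and gains in $[1/\kappa,1]$. At a fixed step-size cap it reaches residual $\varepsilon$ in $O(\kappa^\rho\log(1/\varepsilon))$ steps, where $\rho=\pi/(2(\pi-\varphi))$, and it tolerates adversarial perturbations of size $\varepsilon^{O(\kappa^\rho)}$. For large $\kappa$ both orders are optimal in the worst case, even among systems that know the plant and use feedback.

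## 1 INTRODUCTION

A noise-cancelling headphone adapts its filter through a model of the path from loudspeaker to microphone. When the model's phase error passes 90°, the update makes the noise louder (Morgan, 1980). The EGA paper (Anonymous, 2027) builds its benchmark around this fault. Its adapters choose a step size $\mu$ and a leakage $\lambda$, and its supervisor probes, commits and rolls back. It asks that a supervisor keep cumulative loss close to the fallback's while retaining a good adapter's gains, and it leaves an a-priori harm bound open (its App. A.12).

We ask how much a better adapter or supervisor could recover under this fault. Take one tone with phase error between 90° and 180°. Without leakage the residual spirals outward, and after half a turn it points against the disturbance. Leakage then pulls it back toward the disturbance, along a line that passes through zero. So cancellation is reachable, but this route is loud. We show that every route is loud, and we compute how loud.

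**Contributions.** All results concern the stationary model of Sec. 3, started from the zero filter. The first two assume no perturbations.

*(1) An exact barrier.* Before it cancels deeply, every system must play a filter as loud as any equilibrium of constant-leakage FxLMS (Thm. 1). This bound is exact for every loop matrix with no eigenvalue in $(-\infty,0]$ (Cor. 2).

*(2) A limit on a-priori harm bounds.* No supervisor in this class can keep raw-energy harm at $o(T)$ throughout $T$ blocks, uniformly over plants, and also retain the gains that the adapter would have made alone (Cor. 3).

*(3) An optimal blind schedule.* For normal loop matrices, a fixed sequence of nonnegative steps and leakages cancels at every phase error below 180°, with nearly optimal peak (Thm. 2). For large gain spread, its duration and the logarithm of its tolerance to perturbations have the optimal worst-case order (Thm. 3).

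## 2 RELATED WORK

**FxLMS under model error.** Enough constant leakage stabilizes a misphased loop, at the price of bias (Elliott et al., 1992). For one tone, a direct calculation shows that a stable equilibrium can attenuate only if the phase error is below 135°. Other remedies re-estimate the path (Eriksson & Allie, 1989) or search over the sign of the step (Zhou & DeBrunner, 2007). Both lie outside EGA's action space.

**Schedules and averaging.** Leakage is Halpern's (1967) anchoring, whose link to Tikhonov regularization is developed by Chen (2026). Our operators are not monotone, and part of the regularization path is unstable. Shugart & Altschuler (2025) make gradient descent-ascent converge by scheduling alone, using negative and asymmetric steps. Averaging past iterates can also stabilize an iteration (Dmitrishin et al., 2018; Epperlein & Wirth, 2026). Steering slowly along unstable equilibria is the quasi-static method of Coron & Trélat (2004), which uses feedback designed for the plant. Our schedule is open-loop and serves a continuum of plants. We know of no earlier formula for the least overshoot.

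**Positive polynomials and potential theory.** It is classical that a polynomial with nonnegative coefficients can equal 1 at the origin and be small on a compact set off the positive axis. Truncated Mittag-Leffler functions do this (Hardy, 1949), and Bergweiler & Eremenko (2014) describe the limiting zero distributions of positive polynomials. Our building block is modeled on Mittag-Leffler's function. The new requirement is control of every intermediate filter, which we obtain by the exponential tilting of Bahadur & Ranga Rao (1960). The exponent $\rho$ comes from harmonic measure, a standard tool for polynomial iterations (Driscoll et al., 1998).

## 3 SUPERVISED ADAPTATION UNDER A PHASE FAULT

**Plant.** On each block, a filter $W$ has *residual* $r=d+UW$ in a finite-dimensional Euclidean space, with $\|d\|=1$. The microphone reports $r+\xi$, where the *perturbation* satisfies $\|\xi\|\le\nu$. The update is $W\leftarrow(1-\lambda)W-\mu\hat U^{\top}(r+\xi)$. The matrices $U$ and $\hat U$ hold the reference filtered by the true path and by the normalized model. With the *loop matrix* $G=U\hat U^\top$,

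$$r\;\leftarrow\;\lambda d+(1-\lambda)r-\mu G(r+\xi). \tag{1}$$

**Assumption 1 (stationary plant).** *The quantities $d$, $U$ and $\hat U$ are the same on every block.*

These are Eqs. 1–2 of the EGA paper when the paths are fixed, the reference's period divides the block length, the driver does not saturate, and ring-out is neglected. Assumption 1 holds throughout.

We call a plant *tonal* if $G$ is normal. This is the case when the period also divides the filter length. Then $G$ multiplies each tone by a complex *gain* $g$, a positive multiple of $S(\omega)\hat S^*(\omega)$, where $S$ is the true path and $\hat S$ its model. The *phase error* is $|\arg g|$. Any finite list of gains and disturbance amplitudes can be realized with long enough blocks and filters. For $\varphi\in(\pi/2,\pi)$ and $\kappa\ge1$, put

$$K(\varphi,\kappa)=\{g:\ 1/\kappa\le|g|\le1,\ |\arg g|\le\varphi\},\qquad \psi=\pi-\varphi,\qquad \rho=\frac{\pi}{2\psi}.$$

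**The supervisor's problem.** A *system* is an adapter together with a supervisor. It keeps a store of filters, initially only $W=0$. On each block it plays one stored filter, chooses $(\mu,\lambda)\in[0,\mu_{\max}]\times[0,1]$, and adds the updated filter to the store. Its choices may be randomized and may depend on the past and on the true plant. The block's perturbation is chosen afterwards. This covers EGA's probes, trials, commits, rollbacks, demotions and cooloffs, whatever real or virtual evidence triggers them.

The *peak* of a run is the largest $\|r\|$ played. Its *harm* at a given time is the sum of $\|r\|^2-1$ over the blocks played so far. A *schedule* is a system that always plays its newest filter, with actions fixed in advance and held constant on intervals of $M$ blocks (EGA uses $M=8$).

**The barrier.** Write $R_a=(a+G)^{-1}$. A constant action with $\lambda/\mu=a$ has the equilibrium residual $aR_ad$, which may be unstable. Define

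$$\mathcal B=\sup_{a>0}\|aR_ad\|.$$

For one tone with phase error $\varphi\in(\pi/2,\pi)$, $\mathcal B=1/\sin\varphi$.

## 4 LEAKAGE SCHEDULING

Alternate intervals of pure adaptation with intervals of pure leakage. On a tone of gain $g$, adaptation multiplies the residual by $q=(1-\mu g)^M$. Suppose the leakages are the hazard rates of an integer random variable $\tau$, read in reverse. Then the successive residuals, relative to $d$, are $\mathbb E[q^{\tau-j}\mid\tau\ge j]$, ending with $\mathbb E q^\tau$.

We choose $\tau$ to be a sum of many independent terms, each with a generating function that is small on all admissible gains. This makes the last residual small. It also makes the overshoot of $\tau$ beyond a large level nearly geometric, and a geometric law gives a constant-leakage equilibrium. The run therefore stays near the convex hull of the equilibria, including the unstable ones.

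**Algorithm 1** (open-loop schedule; $X_0$, $A$ and $n$ are fixed in Apps. A.3–A.4)

1. Set $p=\rho/(\rho-1)$, $\ \mu=\min\{\mu_{\max},1/(2AM)\}$, $\ h=M\mu$ and $b=2\kappa X_0$.
2. Set $w_0=(2A)^{\rho-1}(2b)^\rho$, $\ N_0=\lceil nw_0/h\rceil$ and $N=2N_0$.
3. Let $Y$ be a sum of $n$ independent variables with density proportional to $e^{-s-s^p}$ on $s\ge0$. Given $Y$, let $\tau$ be Poisson with mean $bY/h$. Put $\pi_j=\mathbb P(\tau\ge j)$.
4. For $j=N-1,\dots,0$, run one interval with action $(\mu,0)$. Then run one with action $(0,\lambda_j)$, where $(1-\lambda_j)^M=\pi_{j+1}/\pi_j$.
5. Freeze the filter.

Only the law of $\tau$ is used, so the schedule is deterministic.

## 5 THEORY

Proofs are in App. A. Throughout, $\varphi\in(\pi/2,\pi)$.

**Theorem 1 (Barrier).** *Let $a>0$ be such that $a+G$ is invertible. Suppose a system stores a filter whose residual satisfies $r\ne d$ and $\|R_ar\|\le\|R_ad\|$. Then it has already played a filter with residual norm at least*

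$$\|aR_ad\|-\nu\|R_aG\|.$$

On a tonal plant, the hypothesis holds for every audible filter that amplifies no tone. The perturbation term does not grow with time, so waiting for favorable noise does not remove the barrier.

**Corollary 1 (One tone).** *Let $\nu=0$, and let the plant be one tone with gain $g\neq0$ and phase error $\varphi$. By the time a system first stores a filter with $\|r\|<1$, its peak is at least $1/\sin\varphi$ and its harm is at least*

$$\frac{\cot^2\varphi+\log\sin^2\varphi}{2\mu_{\max}|g|}>0.$$

**Theorem 2 (One schedule for all plants).** *For $\eta\in(0,1)$ there is $C=C(\varphi,\eta)$ with the following property. For all $\kappa\ge1$, $\varepsilon\in(0,1/2]$, $M\ge1$ and $\mu_{\max}>0$, Algorithm 1 ends within*

$$C\,(M+1/\mu_{\max})\,\kappa^\rho\log(1/\varepsilon)$$

*blocks. On every tonal plant with gains in $K(\varphi,\kappa)$, and for every $\nu\le\varepsilon^{C\kappa^\rho}$, its peak is at most $\mathcal B+\eta$ and its final residual norm is at most $\varepsilon$.*

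Here $\mathcal B$ is the barrier of the actual plant, which the schedule does not know.

**Corollary 2 (The barrier is exact).** *Let $\nu=0$ and let $G$, normal or not, have no eigenvalue in $(-\infty,0]$. For every sufficiently small $\varepsilon>0$, the infimum of the peak over all runs that store a filter with $\|r\|\le\varepsilon$ equals $\mathcal B$.*

**Remark (deployed reading).** For one tone, the least overshoot is as follows.

| Phase error | 100° | 120° | 135° | 150° | 170° |
|---|---|---|---|---|---|
| Overshoot (dB) | 0.13 | 1.25 | 3.01 | 6.02 | 15.2 |

A hard energy cap at EGA's breaker level, $e^{1.5}$ times passive, would forbid all attenuation beyond about 152°. The deployed breaker has a patience of two intervals, so it is not itself a hard cap.

**Remark (polarity).** Under an exact sign inversion with $\nu=0$, no system attenuates at all (App. A.1). This is consistent with the EGA paper's Table 2, where the only method with a positive median re-estimates the path.

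### 5.1 The cost of crossing

**Corollary 3 (No sublinear harm budget retains the gains).** *Let $\nu=0$ and fix $M$ and $\mu_{\max}$. There is $c=c(\varphi)>0$ such that, for every large $T$, some one-tone plant with phase error $\varphi$ has both of these properties.*

*(a) Some schedule has total energy at most $T/2$ over $T$ blocks, against $T$ for the fallback.*

*(b) A run whose harm stays below $cT$ throughout these blocks never plays an attenuating filter.*

The plant depends on $T$. The obstruction is not statistical, since it holds for supervisors that know the plant.

**Theorem 3 (Time and perturbations).** *Suppose $\Lambda:=(\kappa|\cos\varphi|/2)^\rho\ge21$ and $\varepsilon\in(0,1/4]$. There is a tonal plant with finitely many tones, all with gains in $K(\varphi,\kappa)$, on which the following hold for every system.*

*(a) If $\nu=0$, storing a filter with $\|r\|\le\varepsilon$ takes at least $\frac{\Lambda}{10\mu_{\max}}\log\frac1{2\varepsilon}$ blocks.*

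*(b) If $\nu>2(2\varepsilon)^{1+\Lambda/10}$, the perturbations can be chosen so that no such filter is ever stored.*

Part (a) matches Theorem 2 up to constants when $\mu_{\max}\le1/M$. The perturbations in (b) react to the system's actions. Against a deterministic system they form a fixed sequence.

**Remark (decibel reading).** In the regime of Theorem 3, each decibel of attenuation costs $\Theta(\kappa^\rho)$ decibels of signal-to-perturbation ratio in the worst case. The exponent is 2 at 135°, 3 at 150° and 9 at 170°. Cancellation beyond the phase condition is therefore fragile when the gains are widely spread, and feedback does not repair this.

## 6 LIMITATIONS AND CONCLUSION

We treat stationary linear plants started from the fallback. Ring-out, saturation and drift are covered only as far as they fit in the perturbation $\xi$. A filter inherited from before a re-seat may already lie past the barrier. Harm is raw energy, not EGA's winsorized statistic. Corollary 3 concerns the adapter's unsupervised gains, and it does not exclude harm bounds that give those gains up. The constants are not optimized, and we report no experiments.

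Within this model, the least overshoot needed for deep cancellation is exactly $\mathcal B$. Better tests or better learned policies cannot lower it. That requires a larger action space, such as a change of sign or a new path estimate.

## A PROOFS

### A.1 Notation and preliminaries

Write $x=-g$ and $\Sigma=\{x\ne0:|\arg x|\ge\psi\}$, so that $-K(\varphi,\kappa)\subset\Sigma$. Since $\psi<\pi/2$,

$$|a-x|\ge\sin\psi\,\max\{a,|x|\}\qquad(a\ge0,\ x\in\Sigma). \tag{2}$$

Every stored filter has a chain of *ancestors*, with residuals $r_0=d,r_1,\dots,r_T=r$ linked by (1). The filters with residuals $r_0,\dots,r_{T-1}$ were played on distinct earlier blocks. Along this chain define the *residual polynomial* by

$$z_0=1,\qquad z_{t+1}(x)=\lambda_t+(1-\lambda_t+\mu_tx)\,z_t(x). \tag{3}$$

It has nonnegative coefficients and constant term 1. Hence, for $x\ge0$,

$$1\le z_t(x)\le e^{t\mu_{\max}x}. \tag{4}$$

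If $\nu=0$, then $r_t=z_t(-G)d$. Under an exact sign inversion $\hat U$ is a negative multiple of $U$, so $-G$ is positive semidefinite and (4) gives $\|r_t\|\ge1$.

### A.2 The barrier

*Proof of Theorem 1.* Follow the ancestors and put $v_t=d-r_t$. By (1), $v_{t+1}=(1-\lambda_t)v_t+\mu_tG(r_t+\xi_t)$. Substituting $Gr_t=(a+G)r_t-ad+av_t$ gives

$$v_{t+1}=(1-\lambda_t+a\mu_t)\,v_t+\mu_t\big[(a+G)r_t-ad+G\xi_t\big].$$

Since $v_0=0$,

$$d-r=\sum_{t<T}\omega_t\big[(a+G)r_t-ad+G\xi_t\big],\qquad \omega_t=\mu_t\prod_{t<s<T}(1-\lambda_s+a\mu_s)\ge0.$$

The total weight $\omega=\sum_t\omega_t$ is positive because $r\ne d$. Let $\bar r$ and $\bar\xi$ be the averages with weights $\omega_t/\omega$. Applying $R_a/\omega$ and rearranging,

$$\bar r=(a+1/\omega)R_ad-R_ar/\omega-R_aG\bar\xi.$$

By the triangle inequality and $\|R_ar\|\le\|R_ad\|$, we get $\|\bar r\|\ge a\|R_ad\|-\nu\|R_aG\|$. Some $r_t$ with $t<T$ has norm at least $\|\bar r\|$. □

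*Proof of Corollary 1.* Take $a=|g|/\cos\psi$. Then $|a+g|=|g|\tan\psi$, so $\|aR_ad\|=1/\sin\psi$. By (2) this equals $\mathcal B$. As $R_a$ is multiplication by a scalar, Theorem 1 applies to the first filter with $\|r\|<1$. Its proof gives a played ancestor with $\|r_j\|\ge\mathcal B$.

All earlier filters have $\|r\|\ge1$, so every block contributes nonnegative harm. Also (1) gives $\|r_{t+1}\|\le e^{s}\|r_t\|$, with $s=\mu_{\max}|g|$. Thus $j\ge(\log\mathcal B)/s$ and $\|r_{j-i}\|\ge\mathcal Be^{-si}$. The harm is at least

$$\int_0^{(\log\mathcal B)/s}(\mathcal B^2e^{-2su}-1)\,du=\frac{\mathcal B^2-1-\log\mathcal B^2}{2s}.\qquad\square$$

### A.3 The building block and its overshoot

In this subsection, constants depend only on $\varphi$. Let $f(s)=c_0e^{-s-s^p}$, $s\ge0$, be the density in Algorithm 1. Since $p>1$, the function $\zeta(X)=\int f(s)e^{sX}ds$ is entire.

**Lemma 1 (Decay on the sector).** *There is $C_1$ such that $|\zeta(X)|\le C_1/|X|$ on $\Sigma$.*

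*Proof.* Let $\beta=\pi/2-\psi=\pi/(2p)$. If $\arg X\in[\pi/2,\pi]$ and $0\le\arg s\le\beta$, the integrand has modulus at most $c_0e^{-|s|\cos\beta}$. For such $X$ we may rotate the contour:

$$\zeta(X)=e^{i\beta}\int_0^\infty\tilde f(t)\exp(te^{i\beta}X)\,dt,\qquad \tilde f(t)=c_0\exp(-te^{i\beta}-it^p).$$

The right side is holomorphic on the half-plane $\operatorname{Re}(e^{i\beta}X)<\cos\beta$, so the identity holds there. For $\arg X\in[\psi,\pi]$ we have $\operatorname{Re}(e^{i\beta}X)\le0$. Integration by parts then gives $|X||\zeta(X)|\le c_0+\|\tilde f'\|_1<\infty$. Conjugation covers the rest of $\Sigma$. □

Put $X_0=\max\{1,2C_1\}$ and $\Omega=\{X\in\Sigma:|X|\ge X_0\}$. Then $|\zeta|\le1/2$ on $\Omega$.

**Lemma 2 (Overshoots give equilibria).** *For all sufficiently large even $n$ there is a measurable function $a(u)\ge0$ such that, for all $u\ge0$ and $X\in\Omega$,*

$$\left|\mathbb E\big[e^{(Y-u)X}\mid Y\ge u\big]-\frac{a(u)}{a(u)-X}\right|\le Cn^{-1/4}.$$

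*Proof.* We use two standard facts. Convolution preserves log-concavity. A log-concave density with maximum $m$ and variance $v$ satisfies $1/12\le m^2v\le1$ (Bobkov & Ledoux, 2019, App. B).

*Tilting.* Let $F$ be the density of $Y$. Put $a=a(u)=\max\{0,-F'(u)/F(u)\}$ for $u>0$, and $a(0)=0$. Let

$$f_a(s)=f(s)e^{as}/\zeta(a),\qquad F_a(s)=F(s)e^{as}/\zeta(a)^n=f_a^{*n}(s),\qquad m=\max F_a.$$

If $a>0$, then $u$ is a mode of $F_a$. If $a=0$, then $u$ lies at or to the left of a mode. We claim that

$$m\le\frac{C(1+a)}{\sqrt n},\qquad \zeta(a)^{-n}\le C\sqrt n\,m,\qquad \|F_a'\|_\infty\le\|F_a''\|_1\le96m^2. \tag{5}$$

For the first bound, note that $(\log f_a)'\le a$ on $(0,\infty)$ and $(\log f_a)'\ge-1-p2^{p-1}$ on $(0,2)$. If the mode of $f_a$ is at least 1, integrate over the unit interval to its left. Otherwise integrate over the unit interval to its right. Either way $\max f_a\le C(1+a)$. With $v$ the variance of $f_a$, we get $m\le(nv)^{-1/2}\le\sqrt{12/n}\,\max f_a$.

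For the second, $m\zeta(a)^n=\max_sF(s)e^{as}\ge\max F\ge1/(C\sqrt n)$.

For the third, write $F_a=Q*Q$ with $Q=f_a^{*n/2}$. For $n\ge4$, $Q$ is unimodal and absolutely continuous on $\mathbb R$. Hence $\|F_a''\|_1\le\|Q'\|_1^2=4(\max Q)^2\le8/(nv)\le96m^2$.

*Expansion.* Put $k=a-X$ and $J(X)=\int_0^\infty F_a(u+t)e^{-kt}dt$. The conditional expectation in the lemma equals $J(X)/J(0)$. If $\operatorname{Re}k\ge0$ and $k\ne0$, two integrations by parts give

$$|kJ(X)-F_a(u)|\le2\|F_a''\|_1/|k|.$$

If $X\in\Omega$ and $\operatorname{Re}k<0$, write instead

$$J(X)=e^{ku}\frac{\zeta(X)^n}{\zeta(a)^n}-\int_{-\infty}^0F_a(u+t)e^{-kt}dt.$$

The second term, with its sign, obeys the same estimate, because $|e^{-kt}|\le1$ for $t\le0$. In the first term $|e^{ku}|\le1$ and $|k|\le|X|$. By Lemma 1 and (5), it contributes at most $C2^{-n}\sqrt n\,m$ to $|kJ(X)|$. So for $X\in\Omega$, and also for $X=0$ when $a>0$,

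$$|kJ(X)-F_a(u)|\le\frac{Cm}{\sqrt n}\Big(1+\frac{1+a}{|k|}\Big). \tag{6}$$

*Case $a\ge n^{-1/4}$.* Here $F_a(u)=m$ and $|k|\ge a\sin\psi$. By (6), both $(a-X)J(X)/m$ and $aJ(0)/m$ equal $1+O(n^{-1/4})$. Divide them and use $|a/(a-X)|\le1/\sin\psi$.

*Case $a<n^{-1/4}$.* Here $|k|\ge\sin\psi$ on $\Omega$. So $|a/(a-X)|\le Cn^{-1/4}$, and (6) gives $|J(X)|\le Cm$. By (5), $F_a\ge m/2$ on an interval of length $1/(192m)$ starting at a mode. Therefore

$$J(0)\ge\frac m{2e}\min\Big\{\frac1{192m},\frac1a\Big\},$$

with $1/0=\infty$. It follows that $|J(X)/J(0)|\le C\max\{m,a\}\le Cn^{-1/4}$. □

### A.4 The schedule

Let $\mathcal M$ be the set of mixtures of the functions $x\mapsto a/(a-x)$ over $a\in[0,\infty]$, where $a=\infty$ gives the constant 1. This set is convex, and its members are bounded by $1/\sin\psi$ on $\Sigma$. If $G$ has no eigenvalue in $(-\infty,0]$, convexity of the norm gives

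$$\|\Phi(-G)d\|\le\mathcal B\qquad(\Phi\in\mathcal M). \tag{7}$$

**Lemma 3 (Tracking).** *Let $A\ge6$ and let $n$ be as in Lemma 2. After every block of Algorithm 1, the residual polynomial is within $C(\varphi)(n^{-1/4}+1/A)$ of a member of $\mathcal M$, uniformly on $-K(\varphi,\kappa)$. The final polynomial has modulus at most $2^{1-n}$ there.*

*Proof.* Note that $h\le1/(2A)\le1/12$. Fix $x\in-K(\varphi,\kappa)$.

*Step 1: one adaptation interval.* It multiplies the polynomial by $q=(1+\mu x)^M=1+hy$, where

$$y=x\int_0^1(1+t\mu x)^{M-1}dt.$$

The integral is within $e^h-1\le2h$ of 1. If $\operatorname{Im}x\ge0$, its argument lies in $[0,\pi h/2]$, so $y\in\Sigma$. The other half-plane is symmetric. Also $1/(2\kappa)\le|y|\le2$, so $by\in\Omega$ and $|q-1|\le2h$. By (2),

$$\Big|\frac a{a-y}-\frac a{a-x}\Big|=\frac{a|y-x|}{|a-y||a-x|}\le\frac{2h}{\sin^2\psi}. \tag{8}$$

*Step 2: the ideal run.* Put $Z_j=\mathbb E[q^{\tau-j}\mid\tau\ge j]$ and $c_j=\pi_{j+1}/\pi_j$. These expectations converge absolutely, since $Y$ has all exponential moments. We have

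$$Z_j=1-c_j+c_jqZ_{j+1},\qquad Z_0=\mathbb Ee^{bYy}=\zeta(by)^n. \tag{9}$$

Realize $\tau$ as the number of points in $(0,Y]$ of an independent Poisson process of rate $b/h$. Let $V_j$ be its $j$th point, with $V_0=0$. Then $\{\tau\ge j\}=\{Y\ge V_j\}$, and

$$Z_j=\mathbb E\big[e^{(Y-V_j)by}\mid Y\ge V_j\big].$$

Conditioning on $V_j$ writes this as a mixture of the expectations in Lemma 2, with weights that do not depend on $x$. By that lemma and (8), $Z_j$ is uniformly within $C(n^{-1/4}+h)$ of a member of $\mathcal M$.

*Step 3: the tail of $\tau$.* Let $\mathbb E_k$ denote expectation given $\tau=k$. Then

$$\theta_k:=\frac{\mathbb P(\tau=k+1)}{\mathbb P(\tau=k)}=\frac{b\,\mathbb E_kY}{h(k+1)}.$$

Given $\tau=k$, the summands $Y_1,\dots,Y_n$ have joint density proportional to $Y^k\exp(-(1+b/h)Y-\sum_iY_i^p)$. Rescale all variables by a common factor in the normalizing integral, and differentiate at factor 1. This gives

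$$\mathbb E_k\Big[(1+b/h)Y+p\sum_iY_i^p\Big]=n+k.$$

With $w=h(k+1)/n$, Jensen's inequality yields $(k+1)\theta_k+n(w\theta_k/b)^p\le n+k$.

Put $\theta=1-Ah\ge1/2$. If $\theta_k>\theta$ and $w\ge1$, then $(w/2b)^p<1+Aw\le2Aw$, which means $w<w_0$. Hence $\theta_k\le\theta$ for all $k\ge N_0$. Summing over $k$ gives $\pi_{j+1}\le\theta\pi_j$ for all $j\ge N_0$.

*Step 4: truncation.* Since $\theta|q|\le1-(A-2)h$,

$$|Z_N-1|=\Big|(q-1)\sum_{i\ge0}q^i\frac{\pi_{N+i+1}}{\pi_N}\Big|\le\frac2{A-2}.$$

At the ends of its leakage intervals, Algorithm 1 follows recursion (9), started from 1 in place of $Z_N$. Its error at index $j$ is therefore $q^{N-j}(\pi_N/\pi_j)(1-Z_N)$. For $j\ge N_0$, the factor $|q|^{N-j}\pi_N/\pi_j$ is at most 1. For $j<N_0$ it is at most

$$(1+2h)^{2N_0}\theta^{N_0}\le e^{-(A-4)hN_0}\le e^{-n}.$$

This proves the first claim at the ends of leakage intervals. Since $|Z_0|\le2^{-n}$, it also proves the second.

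*Step 5: the remaining blocks.* Within an adaptation interval, the polynomial is multiplied by a factor within $2h$ of 1. Within a leakage interval, it is a convex combination of its starting value and $1\in\mathcal M$, with weights independent of $x$. □

*Proof of Theorem 2.* Choose $A=A(\varphi,\eta)$ and an even $n=O_{\varphi,\eta}(\log(1/\varepsilon))$ so that the two bounds of Lemma 3 are at most $\eta/2$ and $\varepsilon/2$. For $\nu=0$, normality and (7) give peak at most $\mathcal B+\eta/2$ and final residual norm at most $\varepsilon/2$.

We have $hN\le4nw_0\le C'\kappa^\rho\log(1/\varepsilon)$, with $C'=C'(\varphi,\eta)$. The run has $2MN=2hN/\mu$ blocks, which gives the stated length.

Let $\delta$ be the difference between the perturbed and unperturbed residuals. Since $\|G\|\le1$, an adaptation block multiplies $\|\delta\|+\nu$ by at most $1+\mu$. A leakage block does not increase it. Thus $\|\delta\|\le\nu e^{hN}\le\varepsilon^{(C-C')\kappa^\rho}$. This is at most $\min\{\eta,\varepsilon\}/2$ when $C$ is large enough. □

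*Proof of Corollary 2.* The ratio $\|R_ad\|/\|R_a\|$ is continuous and positive in $a$, and it has positive limits at 0 and $\infty$. Let $\varepsilon_0\in(0,1]$ be its infimum. For $\varepsilon<\varepsilon_0$, Theorem 1 applies at every $a$, so the peak is at least $\mathcal B$.

Conversely, only the products $\mu G$ matter. After rescaling $G$ and $\mu_{\max}$, we may assume that the spectrum lies in the interior of some $K=K(\varphi,\kappa)$. Cauchy's formula gives $\|H(-G)\|\le C_G\sup_{-K}|H|$ for every $H$ holomorphic near $-K$. Apply this to the errors in Lemma 3 and to the final polynomial. Then use (7) and let $n,A\to\infty$. □

*Proof of Corollary 3.* Choose $|g|$ so that $1/(\mu_{\max}|g|)=c'T$. Apply Theorem 2 to the gain $g/|g|$, with cap $\mu_{\max}|g|$, $\kappa=1$ and $\varepsilon=\eta=1/2$. Over $T$ blocks, the total energy is at most

$$T/4+C(\mathcal B+1)^2(M+c'T).$$

This is at most $T/2$ for small $c'=c'(\varphi)$ and large $T$. Part (b) follows from Corollary 1. □

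### A.5 Lower bounds on time and perturbations

Put $R=(\cos\psi)/2$, so that $\Lambda=(\kappa R)^\rho\ge21$. Let $I=\{te^{i\psi}:1/\kappa\le t\le R\}$.

**Lemma 4 (Growth on the positive axis).** *There is a probability measure $\chi$ on $I$ with the following property. Let $z$ be a polynomial with nonnegative coefficients and $z(0)=1$. If $\int|z|^2d\chi\le\epsilon^2$ with $0<\epsilon<1$, then $z(R)\ge\epsilon^{-\Lambda/10}$.*

*Proof.* The map $x\mapsto\rho\log(\kappa x)$ takes $D=\{1/\kappa<|x|<R,\ |\arg x|<\psi\}$ to a rectangle of length $\log\Lambda$ and width $\pi$. It takes $x_*=e^{1/\rho}/\kappa$ to 1.

In a half-strip of width $\pi$, seen from the point on the axis at distance $t$ from the end, the end has harmonic measure $\frac4\pi\arctan e^{-t}$. By comparison, the harmonic measures at $x_*$ of the inner arc, the outer arc and the two sides of $D$ satisfy

$$\omega_{\rm in}\le\frac4{\pi e},\qquad \omega_{\rm out}\le\frac{4e}{\pi\Lambda}\le\frac{3.5}\Lambda,\qquad \omega_{\rm side}\ge0.35.$$

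Let $\chi$ be the harmonic measure on $I$, normalized to mass 1. We have $|z|\le z(x_*)$ on the inner arc, $|z|\le z(R)$ on the outer arc, and $|z(\bar x)|=|z(x)|$. Subharmonicity of $\log|z|$ and Jensen's inequality on the sides give

$$\log z(x_*)\le\omega_{\rm in}\log z(x_*)+\omega_{\rm out}\log z(R)+\omega_{\rm side}\log\epsilon.$$

Since $z(x_*)\ge1$, we obtain $\log z(R)\ge(\omega_{\rm side}/\omega_{\rm out})\log(1/\epsilon)\ge(\Lambda/10)\log(1/\epsilon)$. □

*Proof of Theorem 3.* Put $\Gamma=(2\varepsilon)^{-\Lambda/10}\ge2$. Polynomials with nonnegative coefficients and $z(2R)<\Gamma$ are bounded by $\Gamma$ on $|x|\le2R$. They are therefore equicontinuous on $I$. So there is a finitely supported probability measure $\chi'$ on $I$ such that all of them satisfy

$$\int|z|^2d\chi\le\int|z|^2d\chi'+2\varepsilon^2. \tag{10}$$

*The plant.* Distribute half of the disturbance energy according to $\chi'$, over tones with gains $-x$. Give a quarter to each of two further tones, both with gain $-e^{i\psi}$. Only the last tone will be perturbed. A stored filter with residual polynomial $z$ then has

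$$\|r\|^2=\tfrac12\int|z|^2d\chi'+\tfrac14|z(e^{i\psi})|^2+\tfrac14|z(e^{i\psi})+\delta|^2,$$

where $\delta$ is the effect of the perturbations on the last tone, relative to its disturbance amplitude.

If $\|r\|\le\varepsilon$, then

$$|\delta|\le4\varepsilon\qquad\text{and}\qquad z(\cos\psi)\ge\Gamma. \tag{11}$$

The first bound is the triangle inequality. If the second failed, (10) would give $\int|z|^2d\chi\le4\varepsilon^2$. Lemma 4 would then give $z(\cos\psi)\ge z(R)\ge\Gamma$, a contradiction.

*(a)* By (4) and (11), the filter has at least $(\log\Gamma)/\mu_{\max}$ played ancestors.

*(b)* The last tone has disturbance amplitude $1/2$. An update therefore acts by

$$\delta\leftarrow(1-\lambda+\mu e^{i\psi})\,\delta+\mu e^{i\psi}\xi',$$

where any complex $\xi'$ with $|\xi'|\le2\nu$ is allowed. Choose $|\xi'|=2\nu$, with the phase that aligns the two terms. The new modulus is at least

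$$(1-\lambda+\mu\cos\psi)\,|\delta|+2\nu\mu\cos\psi.$$

By (3), the quantity $2\nu(z(\cos\psi)-1)$ obeys this recursion with equality, and both start at 0. By induction along the ancestors, every stored filter has $|\delta|\ge2\nu(z(\cos\psi)-1)$.

A filter with $\|r\|\le\varepsilon$ would thus satisfy $4\varepsilon\ge2\nu(\Gamma-1)\ge\nu\Gamma$, by (11). This contradicts $\nu>2(2\varepsilon)^{1+\Lambda/10}$. □
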